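\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Limits of Efficient Bounds on the Minimum Pseudo-Weight: A Square-Root Barrier from the Hardness of Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum pseudo-weight $w$ of a parity-check matrix with $n$ columns governs linear programming decoding on the Gaussian channel at low noise. We ask how good a lower bound on $w$ can be if it must be computed in polynomial time. The first-order bound of Chaichanavong and Siegel is always at least $\sqrt w$. We extend their method to a bound of order $k$, which uses at most $n^k$ linear programs and is at least $\sqrt{kw}-k/2$.

Our main result is a converse. It assumes that no single exponent in the running time suffices to detect cliques of every fixed size, which is the non-uniform form of $\mathrm{FPT}\ne\mathrm{W}[1]$. Then every polynomial-time lower bound is $O(\sqrt w)$ on an infinite family of matrices with $w\ge n^{\Omega(1)}$. This holds for $(j,\ell)$-regular LDPC matrices, for all fixed $3\le j\le\ell$ and any fixed lower bound on the girth. Under the same assumption, every polynomial-time lower bound on the number of bit flips that the decoder corrects stays bounded on a family where that number is $n^{\Omega(1)}$. We also show that both quantities are NP-hard to approximate within any constant factor.
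\end{abstract}

\section{Introduction}

The failures of iterative and linear programming (LP) decoders are described by pseudo-codewords~\cite{Wib96,FKKR01,VK05,FWK05}. On the additive white Gaussian noise (AWGN) channel, the error probability of the LP decoder at low noise decays at a rate set by the minimum pseudo-weight $w$ of the parity-check matrix. A code designer who needs a guarantee on the error floor therefore needs a lower bound on $w$.

Such bounds have been derived from eigenvalues and from linear programs~\cite{VK04}, and from the girth~\cite{KS07}. Chaichanavong and Siegel~\cite{CS05} wrote $1/w$ as the maximum of a squared norm over a polytope. By relaxing that problem they obtained a first-order bound, computed from $n$ linear programs, and a second-order bound, computed from $n(n+1)/2$. For the low-density parity-check (LDPC) codes in their table, the second-order bound is still far from the best upper bound that they found. Search heuristics~\cite{CS08} give good upper bounds but certify nothing in the other direction. One would like to know whether a better relaxation, or any efficient algorithm, can close the gap.

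We answer this question in the worst case, under a standard complexity assumption. In Section~\ref{Sec:order} we define a bound of every order $k$ and show that it is at least $\sqrt{kw}-k/2$. In Section~\ref{Sec:limits} we show that any lower bound that always exceeds a suitable constant times $\sqrt{kw}$, for large $w$, can be used to detect $k$-cliques. If the exponent of the $k$-clique problem is unbounded, then no polynomial-time bound improves the guarantee $\sqrt w$ of the first-order bound by more than a constant factor. If that exponent grows linearly, then the guarantee $\Theta(\sqrt{kw})$ costs time $n^{\Theta(k)}$. The hard instances are regular LDPC matrices without short cycles. The same section treats the binary symmetric channel (BSC) and proves NP-hardness of constant-factor approximation.

We know of no earlier hardness result for the minimum AWGN pseudo-weight. Hardness is known for the minimum distance~\cite{Var97,DMS03,HS26}, also for regular LDPC codes~\cite{JPL26}, and for stopping and trapping sets~\cite{MM07}. Maximizing the norm over a general polytope is hard~\cite{KKW13}, a fact that has been noted in connection with pseudo-weights~\cite{Hel15}. Bhattiprolu~\cite{Bha26} proved inapproximability of the ratio of the $\ell_2$ and $\ell_1$ norms on a real subspace. These results do not apply directly here. The cone of pseudo-codewords is closed under entrywise maxima, so it cannot express general linear constraints.

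Our reduction encodes the vertices of a clique with a linear code and compares encodings by random hashing. This idea comes from gap-producing reductions in parameterized complexity~\cite{KLM19,Lin21,CFLL23}. What we add is a way to obtain the full quadratic gap against fractional solutions, and a way to realize it by a regular matrix with only a constant loss.

\section{Pseudo-Weight and the Fundamental Cone}

Let $H$ be a binary matrix with $n$ columns. Its \emph{fundamental cone} $K$ consists of the nonnegative vectors $x\in\mathbb R^n$ such that
\begin{equation}\label{eq:cone}
x_i\le\sum_{i'\in U\setminus\{i\}}x_{i'}
\end{equation}
whenever $U$ is the support of a row and $i\in U$. We assume that $K\neq\{0\}$ and put $K_1=\{x\in K\mid \one^Tx=1\}$. We write $\|x\|$ for the Euclidean norm and $x(T)=\sum_{i\in T}x_i$.

The AWGN \emph{pseudo-weight} of $x\ne0$ is $p(x)=(\one^Tx)^2/\|x\|^2$. Let $w(H)$ be its minimum over the nonzero vectors of $K$. As in~\cite{CS05}, $1/w(H)$ is the value of the problem \textsc{MaxNorm}:
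\begin{center}
\fbox{\begin{tabular}{ll}
maximize & $\|x\|^2$\\
subject to & $x\in K_1$.
\end{tabular}}
\end{center}

On the BSC, if ties count as failures, the LP decoder corrects the error pattern $T$ exactly when $x(T)<1/2$ for all $x\in K_1$~\cite{FWK05}. Let $\tau(H)$ be the largest integer such that every pattern of at most $\tau(H)$ errors is corrected. Up to rounding, this is half the minimum BSC pseudo-weight.

Throughout, we fix integers $3\le j\le\ell$ and $g$. Let $\cH$ be the class of matrices with all column weights $j$, all row weights $\ell$, and a Tanner graph of girth at least $g$.

Let $\mu(k)$ be the infimum of the numbers $c$ for which some algorithm decides in time $O(N^c)$ whether a graph on $N$ vertices has a $k$-clique. The \emph{clique hypothesis} states that $\mu(k)$ is unbounded. It is the conjecture $\mathrm{FPT}\ne\mathrm W[1]$ in the form that allows a different algorithm for each $k$~\cite{DF99}.

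\section{Relaxation Bounds of Order $k$}\label{Sec:order}

For each vector $m$ of $n$ nonnegative integers with $\one^Tm=k$, let $\beta(m)$ be the value of the linear program
\begin{center}
\fbox{\begin{tabular}{ll}
maximize & $m^Tx$\\
subject to & $x\in K_1$.
\end{tabular}}
\end{center}
There are $\binom{n+k-1}{k}\le n^k$ such programs. Put $\rho_k=\max_m\beta(m)/\|m\|$. The \emph{bound of order $k$} is the positive number $B_k$ defined by
$$
B_k(B_k+k-1)=k/\rho_k^2 .
$$
Its analysis uses Maurey's sampling argument~\cite{Pis81}.

\begin{Thm}\label{Thm:order}
For every $H$ and every $k\ge1$,
$$
B_k\le w(H)\le \frac{B_k(B_k+k-1)}{k}.
$$
In particular, $B_k\ge\sqrt{k\,w(H)}-(k-1)/2$.
\end{Thm}

\begin{IEEEproof}
Write $w=w(H)$. The Cauchy--Schwarz inequality gives $\rho_k^2\le1/w$, which is the second inequality.

For the first, take $x\in K_1$ with $\|x\|^2=1/w$. Draw $k$ independent indices from the distribution $x$, and let $m$ count how often each index occurs. Then
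$$
\mathrm E\,m^Tx=\frac kw,\qquad \mathrm E\,\|m\|^2=k+\frac{k(k-1)}w .
$$
Since $m^Tx\le\rho_k\|m\|$ for every outcome,
$$
\frac{k^2}{w^2}\le\rho_k^2\,\frac{k(w+k-1)}{w}.
$$
Thus $k/\rho_k^2\le w(w+k-1)$, and so $B_k\le w$. The last claim follows from $(B_k+(k-1)/2)^2\ge B_k(B_k+k-1)\ge kw$.
\end{IEEEproof}

For $k=1$ and $k=2$, these are the linear programs of~\cite{CS05}. Let $\alpha_i$ be the maximum of $x_i$ on $K_1$. Then $B_1=1/\max_i\alpha_i$ is the max-fractional distance of~\cite{FWK05}. The first-order bound of~\cite{CS05} is the minimum of $1/\|x\|^2$ subject to $0\le x_i\le\alpha_i$ and $\one^Tx=1$. It is at least $B_1$, and hence at least $\sqrt{w(H)}$.

\section{Limits on Efficiently Computable Bounds}\label{Sec:limits}

Our hardness results rest on two propositions. The first turns a certain kind of circuit into a matrix in $\cH$. The second builds such a circuit from a graph.

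A \emph{circuit} has nodes in layers $0,\dots,d$, with $d\ge1$. Layer $0$ holds the inputs $y_i\ge0$, and input $i$ has a rational cost $c_i\in(0,1]$. Every other node is a \emph{gate}. It computes the sum of a set of nodes of the preceding layer, or the minimum of a nonempty such set. The gates of layer $d$ are the outputs. We write $F_v(y)$ for the value of node $v$, and we require that
\begin{equation}\label{eq:normal}
F_a(y)\le 2\,c^Ty
\end{equation}
for every output $a$ and every $y\ge0$.

Let $f_t\ge1$ bound the fan-in in layer $t$. The \emph{size} $\sigma$ of the circuit is the largest of the number of nodes plus wires, the denominators of the costs, and $\prod_{t=1}^d4f_t$. We call the circuit
\begin{itemize}
\item \emph{$M$-full} if some $0$-$1$ vector $y$ with $c^Ty\le1$ has $F_a(y)\ge1$ for at least $M$ outputs $a$;
\item \emph{$(\kappa,L)$-flat} if $\sum_{a\in S}F_a(y)\le\kappa\,c^Ty$ for every $y\ge0$ and every set $S$ of at most $L$ outputs.
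\end{itemize}

\begin{Pro}\label{Pro:matrix}
There is a constant $C\ge1$, depending only on $\cH$, with the following property. From a circuit of size $\sigma$ and positive integers $M,L$, one can construct in time $O((\sigma LM)^C)$ a matrix $H\in\cH$ such that:
\begin{enumerate}
\item[(a)] $w(H)\ge M/3$, and every nonzero vector of $K$ has at least $L$ nonzero entries.
\item[(b)] If the circuit is $M$-full, then $w(H)\le CM$ and $\tau(H)\le CM$.
\item[(c)] If the circuit is $(\kappa,L)$-flat with $\kappa\ge1$, then
$$
\frac1{w(H)}\le\frac{21\kappa}{M^2}+\frac1L .
$$
If moreover $14\kappa<M$, then $\tau(H)\ge L$.
\end{enumerate}
\end{Pro}

We defer the construction to the appendix. It is essential that the losses in (a)--(c) do not depend on $\sigma$.

\begin{Pro}\label{Pro:clique}
Let $\Gamma$ be a simple graph on $N\ge2$ vertices, and let $k\ge2$ and $L\ge M\ge1$ be integers. In time $(kL)^{O(k^2)}N^{O(1)}$ one can construct a circuit of size at most $(kL)^{O(k^2)}N^3$ that is $M$-full if $\Gamma$ has a $k$-clique, and $(4k,L)$-flat otherwise.
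\end{Pro}

\begin{IEEEproof}
Choose a prime $q$ with $4k^2L^{k+1}\le q\le 8k^2L^{k+1}$. Identify the vertices with distinct elements of a space $V=\mathbb F_q^b$ with $|V|\le qN$. Let $E\subseteq V^2$ be the set of ordered pairs of adjacent vertices.

For $v=(v_1,\dots,v_k)\in V^k$ and $t\in\mathbb F_q$, put $v(t)=\sum_iv_it^{i-1}$. Define $\phi(t)$ for $\phi\in\mathbb F_q^k$ in the same way. For $s\in V$, put $s\cdot v=(s\cdot v_1,\dots,s\cdot v_k)$, so that $(s\cdot v)(t)=s\cdot v(t)$.

The circuit has an input $y_e$ of cost $1/k^2$ for each $e\in E$. It also has an input $y_{s,\phi}$ of cost $1/(2|V|)$ for each $s\in V$ and $\phi\in\mathbb F_q^k$. For $\alpha,\alpha'\in\mathbb F_q$, let $Z_s(\alpha,\alpha')$ be the sum of $y_{(u,u')}$ over the pairs $(u,u')\in E$ with $s\cdot u=\alpha$ and $s\cdot u'=\alpha'$. Define
\begin{align*}
G_{s,\phi}&=\min\Big\{y_{s,\phi},\ \min_{i<i'}Z_s(\phi_i,\phi_{i'})\Big\},\\
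F_{t,a}&=\min_{s\in V}\ \sum_{\phi:\ \phi(t)=s\cdot a}G_{s,\phi}.
\end{align*}
The outputs are the $F_{t,a}$ with $t\in\{1,\dots,M\}\subseteq\mathbb F_q$ and $a\in V$. If each $y_{s,\phi}$ is first passed through a one-term sum, this is a circuit with $d=4$ and size at most $q^{O(k)}N^3$.

Put $Y_s=\sum_\phi y_{s,\phi}$. The average of $Y_s$ over $s$ is at most $2c^Ty$, and $F_{t,a}\le\min_sY_s$. This proves~(\ref{eq:normal}).

Suppose that $v_1,\dots,v_k$ form a clique. Set $y_{(v_i,v_{i'})}=1$ for $i<i'$, set $y_{s,s\cdot v}=1$ for all $s$, and set the other inputs to zero. The cost is at most $1$. Every $G_{s,s\cdot v}$ equals $1$, so $F_{t,v(t)}\ge1$ for all $M$ values of $t$. Hence the circuit is $M$-full.

Now suppose that there is no $k$-clique. By homogeneity we may take $c^Ty=1$, so that $\sum_ey_e\le k^2$. Let $S$ be a set of at most $L$ pairs $(t,a)$. Let $P$ be the set of $v\in V^k$ that satisfy $v(t)=a$ for at least $k$ pairs of $S$. Such pairs have distinct values of $t$, and $k$ of them determine $v$. Thus $|P|\le L^k$.

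Choose $s\in V$ uniformly at random. For each $v\in P$ there are $i<i'$ with $(v_i,v_{i'})\notin E$. Every pair in $E$ differs from $(v_i,v_{i'})$, so it contributes to $Z_s(s\cdot v_i,s\cdot v_{i'})$ with probability at most $1/q$. Therefore $\mathrm E\,G_{s,s\cdot v}\le k^2/q$. Consider three conditions on $s$:
\begin{enumerate}
\item[(i)] $Y_s\le4$;
\item[(ii)] $\sum_{v\in P}G_{s,s\cdot v}\le1/L$;
\item[(iii)] $s\cdot a\ne s\cdot a'$ for all distinct $(t,a),(t,a')\in S$.
\end{enumerate}
By Markov's inequality, (i) fails with probability at most $1/2$, and (ii) fails with probability at most $k^2L^{k+1}/q\le1/4$. Condition (iii) fails with probability at most $L^2/q\le1/16$. So we can fix an $s$ that satisfies all three.

Let $r(\phi)$ be the number of pairs $(t,a)\in S$ with $\phi(t)=s\cdot a$. By (iii), these pairs have distinct values of $t$. If $r(\phi)\ge k$, interpolation through $k$ of them gives some $v\in P$. The polynomials $\phi$ and $s\cdot v$ have degree less than $k$ and agree at $k$ points, so $\phi=s\cdot v$. It follows that
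\begin{align*}
\sum_{(t,a)\in S}F_{t,a}&\le\sum_\phi r(\phi)\,G_{s,\phi}\\
&\le(k-1)Y_s+L\sum_{v\in P}G_{s,s\cdot v}\le4k .
\end{align*}
\end{IEEEproof}

\subsection{The Square-Root Barrier}

The next theorem is the converse of Theorem~\ref{Thm:order}. It covers lower and upper bounds on $w$, as well as lower bounds on $\tau$.

\begin{Thm}\label{Thm:main}
There is a constant $C_0$, depending only on $\cH$, with the following property. Let $A$ be a rational-valued function on $\cH$ that is computable in time $O(n^c)$, where $c\ge1$. Suppose that $k\ge2$ satisfies $\mu(k)>C_0c$, and put $\delta=1/(C_0k^2)$.
\begin{enumerate}
\item[(a)] If $A\le w$ on $\cH$, then infinitely many $H\in\cH$ satisfy
$$w(H)\ge n^\delta\quad\mbox{and}\quad A(H)\le C_0\sqrt{k\,w(H)}.$$
\item[(b)] If $A\ge w$ on $\cH$, then infinitely many $H\in\cH$ satisfy
$$w(H)\ge n^\delta\quad\mbox{and}\quad A(H)\ge w(H)^2/(C_0k).$$
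\item[(c)] If $A\le\tau$ on $\cH$, then infinitely many $H\in\cH$ satisfy
$$\tau(H)\ge n^\delta\quad\mbox{and}\quad A(H)\le C_0k.$$
\end{enumerate}
\end{Thm}

\begin{IEEEproof}
Let $\Gamma$ be a graph on $N$ vertices, where $N$ is large compared with $k$. Put $R=\lceil N^{1/k^2}\rceil$. For (a) and (b), take $M=R$ and $L=R^2$. For (c), take $M=57k$ and $L=R$. Apply Proposition~\ref{Pro:clique} and then Proposition~\ref{Pro:matrix}.

This produces $H\in\cH$ in time $O(N^{C_1})$. The implied constant depends on $k$, but $C_1$ depends only on $\cH$. Put $C_0=\max\{2C_1,85C^2\}$. The length $n$ is at least $L$, so it tends to infinity with $N$. Also $n=O(N^{C_1})$, so $n^\delta\le R/3$ for large $N$.

In each case we show that, if the conclusion fails, then $A(H)$ reveals whether $\Gamma$ has a $k$-clique for all large $N$. This gives $\mu(k)\le C_1c$, a contradiction.

In cases (a) and (b) we always have $w(H)\ge M/3\ge n^\delta$. If there is a clique, then $w(H)\le CM$. If there is none, then Proposition~\ref{Pro:matrix}(c) with $\kappa=4k$ gives
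\begin{equation}\label{eq:gap}
w(H)\ge M^2/(85k).
\end{equation}

Case (a): If the conclusion fails, then $A(H)>C_0\sqrt{k\,w(H)}$ for all large $N$. Without a clique, this gives $A(H)>C_0M/\sqrt{85}\ge CM$. With a clique, $A(H)\le w(H)\le CM$.

Case (b): If the conclusion fails, then $A(H)<w(H)^2/(C_0k)$ for all large $N$. With a clique, this gives $A(H)<M^2/(85k)$. Without a clique, $A(H)\ge w(H)\ge M^2/(85k)$.

Case (c): Here $14\kappa=56k<M$. Without a clique, $\tau(H)\ge L\ge n^\delta$. If the conclusion fails, then $A(H)>C_0k\ge CM$ for all large $N$. With a clique, $A(H)\le\tau(H)\le CM$.
\end{IEEEproof}

Under the clique hypothesis, a suitable $k$ exists for every polynomial running time. On the matrices in (a), the bound $A$ then exceeds the first-order bound by at most the constant factor $C_0\sqrt k$, and it falls short of $w(H)$ by a factor $\Omega(n^{\delta/2})$. In particular, $w$ has no polynomial-time approximation within a factor $n^{o(1)}$.

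If $\mu(k)=\Omega(k)$, Theorems~\ref{Thm:order} and~\ref{Thm:main} match at every order. A guarantee of $\Theta(\sqrt{kw})$ for large $w$ can be had in time $n^{k+O(1)}$, and it requires time $n^{\Omega(k)}$.

\subsection{NP-Hardness}

Smaller gaps follow from weaker assumptions. We create a constant gap and amplify it by a product construction, as is done for the minimum distance in~\cite{DMS03}.

\begin{Thm}\label{Thm:np}
On $\cH$, it is NP-hard to approximate $w(H)$ or $\tau(H)$ within any constant factor. Unless NP has quasi-polynomial-time algorithms, neither can be approximated in polynomial time within $2^{(\log n)^{1-\epsilon}}$, for any fixed $\epsilon>0$.
\end{Thm}

\begin{IEEEproof}
Consider 3-CNF formulas on $N$ variables in which each clause has three distinct variables and each variable lies in exactly five clauses. For some $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses~\cite{Fei98}. We call formulas of the second kind \emph{far}.

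Take one input $y_\lambda$ for each literal $\lambda$. Let $Y_i$ be the sum of the two inputs of variable $i$. For each clause, form the sum of the inputs of its literals. Let $z$ be the minimum of all these clause sums and all the $Y_i$, and put $F_\lambda(y)=\min\{y_\lambda,z\}$. The map $F$ is computed by two layers of gates, and
\begin{equation}\label{eq:max}
\max_\lambda F_\lambda(y)\le z\le\one^Ty/N .
\end{equation}
The indicator vector of the true literals of a satisfying assignment is a fixed point of $F$.

Put $\nu=\epsilon_0/36$ and $\theta=1/(1+\nu)$. We claim that, for a far formula,
\begin{equation}\label{eq:base}
\|F(y)\|^2\le(\theta/N)(\one^Ty)^2 .
\end{equation}
We may assume that $\one^Ty=N$ and $0<z\le1$. Call a variable \emph{decided} if one of its inputs is less than $z/3$. Only one of them can be, and we make that literal false. Assign the other variables arbitrarily. Every clause has a literal with input at least $z/3$, so every violated clause contains an undecided variable. There are $5N/3$ clauses, so at least $\epsilon_0N/3$ variables are undecided. One of two cases must occur.

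Case 1: At least $\epsilon_0N/6$ variables have $Y_i\ge7z/6$. Then $N\ge(1+\nu)zN$, and $\|F(y)\|^2\le zN\le\theta N$.

Case 2: At least $\epsilon_0N/6$ undecided variables have $Y_i<7z/6$. Both inputs of such a variable are at most $5z/6$. Its contribution to $\|F(y)\|^2$ is therefore at most $5zY_i/6\le zY_i-z^2/6$. Any other variable contributes at most $zY_i$. Hence $\|F(y)\|^2\le(z-\nu z^2)N\le(1-\nu)N\le\theta N$. This proves~(\ref{eq:base}).

We now define maps $F^{(r)}$ on arrays indexed by $r$-tuples of literals, starting from $F^{(1)}=F$. Split an array $y$ into slices $y^\lambda$ according to the first index. Apply $F^{(r-1)}$ to each slice, and then apply $F$ along the first index. Maps built from sums and minima are superadditive, so
$$
\sum_\lambda F^{(r-1)}(y^\lambda)\le F^{(r-1)}\Big(\sum_\lambda y^\lambda\Big)
$$
entrywise. Let $u$ denote the left side. By~(\ref{eq:max}), every entry of $F^{(r)}(y)$ is at most $1/N$ times the largest entry of $u$. For a far formula, (\ref{eq:base}) gives $\|F^{(r)}(y)\|^2\le(\theta/N)\|u\|^2$.

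Put $M=N^r$ and give every input the cost $1/M$. By induction, every output is at most $c^Ty$, and for a far formula
$$
\|F^{(r)}(y)\|^2\le\theta^rM\,(c^Ty)^2 .
$$
So $F^{(r)}$ is a circuit, and its size is $N^{O(r)}$. For a satisfiable formula, the $r$-th tensor power of the fixed point above shows that it is $M$-full.

Given an integer $R>14$, choose $r=O(\log R)$ with $\theta^r\le R^{-3}$, and put $L=RM$. Note that $M\ge R$. For a far formula, the circuit is $(M/R,L)$-flat by the Cauchy--Schwarz inequality. Proposition~\ref{Pro:matrix} now gives a matrix in time $N^{O(\log R)}$. It has $w,\tau\le CM$ if the formula is satisfiable, and $w,\tau\ge RM/22$ if the formula is far.

Constant values of $R$ prove the first claim. For the second, take $R=2^{\lceil\log N\rceil^b}$ with a fixed integer $b>1/\epsilon$. Then $\log n=O((\log N)^{b+1})$, so the gap $R/(22C)$ exceeds $2^{(\log n)^{1-\epsilon}}$ for large $N$.
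\end{IEEEproof}

We close with some comments on these results.
\begin{itemize}
\item The hardness is not inherited from the minimum distance or the stopping distance. By Proposition~\ref{Pro:matrix}(a), both are at least $L$ in all our instances.

\item The reductions are uniform in $k$. So the usual hypothesis $\mathrm{FPT}\ne\mathrm W[1]$ already excludes a polynomial-time lower bound that is at least $\psi(w)\sqrt w$ for all large $w$, where $\psi$ is computable, nondecreasing and unbounded. To see this, use~(\ref{eq:gap}) with $L=M^2$, where $M$ depends only on $k$ and is large enough that $\psi(M^2/(85k))>C\sqrt{85k}$.

\item These are worst-case statements. They do not prevent tight bounds for particular structured codes, such as those tabulated in~\cite{CS05}. We have not shown that the square-root barrier follows from $\mathrm P\ne\mathrm{NP}$ alone, or that $\delta$ can be made independent of the running time.
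\end{itemize}

\appendix[Proof of Proposition~\ref{Pro:matrix}]

We begin with two lemmas. The first is Margulis's construction~\cite{Mar82}. The second is a variant of the tree bound~\cite{KS07}.

\begin{Lem}\label{Lem:girth}
For fixed $j,\ell\ge3$, a $(j,\ell)$-regular Tanner graph of girth greater than $R$ can be constructed in time $2^{O(R)}$.
\end{Lem}

\begin{IEEEproof}
The matrices $X=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $X^T$ freely generate a free group. Hence so do the matrices $X^iX^TX^{-i}$ for $1\le i\le j\ell$. Use the latter as labels $S_{uv}$ on the edges of the complete bipartite graph with $\ell$ variable nodes $u$ and $j$ check nodes $v$. Join $(u,Z)$ to $(v,ZS_{uv})$ for all $Z\in SL_2(\mathbb Z/m\mathbb Z)$.

A cycle of length at most $R$ gives a nonempty reduced word of length at most $R$ in the labels that equals the identity modulo $m$. Over the integers this word is not the identity, and its entries are at most $2^{O(R)}$ in absolute value. This is impossible for a suitable $m=2^{O(R)}$.
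\end{IEEEproof}

A \emph{filler of order $h$} is a $(j,\ell)$-regular Tanner graph of girth greater than $4h+4$ from which one row has been deleted. The $\ell$ columns of the deleted row are its \emph{ports}.

\begin{Lem}\label{Lem:filler}
If $x\ge0$ satisfies~(\ref{eq:cone}) for all rows of a filler of order $h$, then each entry of $x$ on the filler is at most $2^{-h}$ times the sum of these entries.
\end{Lem}

\begin{IEEEproof}
Fix a column. Let $m_i$ be the sum of $x$ over the columns at distance $2i$ from it, measured before the deletion. Up to distance $2h+2$ the graph is a tree, in which every column above the last level has at least $j-1\ge2$ child rows. Adding the inequalities of these rows gives $m_{i+1}\ge2m_i$ for $0\le i\le h$. The deleted row affects at most one $i$, and there we still have $m_{i+1}\ge m_i$. Thus $m_{h+1}\ge2^hm_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:matrix}]
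Delete the gates that vanish at $y=\one$. They vanish identically, so the other gates keep their values, and no empty sums remain. Let $D$ and $h$ be the least integers with
$$
2^D\ge2L\sigma^2,\qquad 2^h\ge2^{D+2}\ell\sigma LM,
$$
and put $\lambda=2^{-D-d}$. The idea is to run the circuit at the tiny scale $\lambda$, where its gates contribute almost nothing to either norm. Costs are charged by repeating the inputs, and only the outputs are amplified.

\emph{Step 1: A matrix $H_0$ with small weights.}
Take one variable for each node of the circuit, and form the following triples.
\begin{itemize}
\item For a minimum gate $v$, form $(v,u,u)$ for each argument $u$.
\item For a sum gate $v$ with arguments $u_1,\dots,u_f$, introduce auxiliary variables $e_1,\dots,e_f$ and $s_1,\dots,s_f$, with the identifications $s_1=e_1$ and $s_f=v$. Form $(e_i,u_i,u_i)$ for all $i$, and $(s_i,s_{i-1},e_i)$ for $i\ge2$.
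\item For an output $a=a_0$, introduce \emph{amplifier} variables $a_1,\dots,a_D$. Form $(a_i,a_{i-1},a_{i-1})$ for $1\le i\le D$.
\end{itemize}
The variables that are not amplifier variables form the \emph{core}.

Represent each variable by a path of columns, in which consecutive columns are joined by rows of weight two. An amplifier variable gets three columns. A core variable gets one column for each of its occurrences in the triples, and input $i$ gets $\lceil c_iM/\lambda\rceil$ further columns. Each triple becomes a row of weight three, with every occurrence placed on a column of its own.

The resulting matrix $H_0$ has row and column weights at most three. Each wire accounts for at most six occurrences, and each output for two more. So the core has at most $6\sigma$ columns in addition to the $c_iM/\lambda$ for each input $i$.

\emph{Step 2: A regular matrix $H_1$.}
Take $\ell$ disjoint copies of $H_0$. For each column of $H_0$ of weight $b$, add $j-b$ rows, each supported on the $\ell$ copies of that column. For each row of $H_0$ of weight $b$, add $\ell-b$ new fillers of order $h$. Put one port of each of these fillers into each of the $\ell$ copies of the row. The result $H_1$ is $(j,\ell)$-regular.

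\emph{Step 3: Girth.}
Fix an $\ell$-regular bipartite graph $Q$ of girth at least $g$. By K\"onig's theorem, we can properly color the edges of $Q$ and those of the Tanner graph of $H_1$ with $\ell$ colors, in polynomial time. The columns of $H$ are the pairs of a column of $H_1$ and a left vertex of $Q$. Its rows are the pairs of a row of $H_1$ and a right vertex of $Q$. Two pairs are adjacent if both components are adjacent through edges of the same color.

Then $H$ is a cover of $H_1$ of constant degree. A cycle in its Tanner graph projects to a closed non-backtracking walk in $Q$, so $H\in\cH$. Since $2^d\le\sigma$, the numbers $1/\lambda$ and $2^h$ are polynomial in $\sigma LM$. By Lemma~\ref{Lem:girth}, so is the running time.

\emph{Proof of (b).}
Let $y$ witness that the circuit is $M$-full, and call a node \emph{active} if its value is positive. Give each active node of layer $t$ the value $2^t\lambda$. For an active sum gate of layer $t$, choose one active argument $u_i$, and give $e_i,s_i,\dots,s_f$ the value $2^t\lambda$. For exactly $M$ active outputs $a$, give $a_i$ the value $2^{i-D}$. Give all other variables the value zero, and copy each value along its path.

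In every triple $(v,u,u)$, the value of $v$ is zero or twice that of $u$. Every other triple is zero or has two equal values and a zero. So we have a vector $\xi$ in the fundamental cone of $H_0$.

Its entries on the core add up to at most $Mc^Ty+6\sigma2^{-D}\le2M$. Those on the amplifiers add up to at most $6M$. Thus $\one^T\xi\le8M$. The paths of the chosen variables $a_D$ give $\|\xi\|^2\ge3M$, and so $p(\xi)\le22M$. The $6M$ columns of the chosen $a_D$ and $a_{D-1}$ carry the sum $9M/2$, which is more than half of the total.

Use $\xi$ on each copy of $H_0$, use zero on the fillers, and copy the values to the cover. The rows added in Step 2 have equal entries, so this vector lies in $K$. It repeats each entry of $\xi$ a number of times that depends only on $\cH$. This proves (b).

\emph{Estimates for a general vector.}
Let $x\in K_1$. Summing over the fibers of the cover gives a vector in the fundamental cone of $H_1$, again with total $1$. By Lemma~\ref{Lem:filler}, each of its entries on a filler is at most $2^{-h}\le1/(LM)$. By the same lemma, the sum $\eta$ of its entries over all ports is at most $\ell2^{-h}$. Hence
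\begin{equation}\label{eq:eta}
2^{D+1}\sigma\eta\le1/(2LM).
\end{equation}

Now sum over the $\ell$ copies of $H_0$. This gives a vector $\xi$ on the columns of $H_0$ with $\one^T\xi\le1$. It satisfies the inequalities~(\ref{eq:cone}) of each row up to an additive error, namely the sum over the ports attached to that row. The errors of all rows add up to $\eta$.

For a variable $v$, let $\xi_v$ be the largest entry on its path. Following the path to the column used by a triple $(v,u,u')$, and then using the row of that triple, we obtain
\begin{equation}\label{eq:triple}
\xi_v\le\xi_u+\xi_{u'}+\eta .
\end{equation}
Define $y_i$ so that $\lambda y_i$ is the smallest entry on the path of input $i$. Then $\xi_i\le\lambda y_i+\eta$. That path has at least $c_iM/\lambda$ columns, so
\begin{equation}\label{eq:cost}
c^Ty\le1/M .
\end{equation}

By~(\ref{eq:triple}), a minimum gate $v$ satisfies $\xi_v\le2\xi_u+\eta$ for each argument $u$. A sum gate with $f$ arguments, and each of its auxiliary variables, is at most $2\sum_i\xi_{u_i}+2f\eta$. Induction on $t$ shows that a node $v$ of layer $t$, and each of its auxiliary variables, is at most
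\begin{equation}\label{eq:core}
2^t\lambda F_v(y)+\eta\prod_{t'\le t}4f_{t'}\le2^{-D}F_v(y)+\sigma\eta .
\end{equation}
Moreover, $F_v(y)\le\sigma\max_iy_i\le\sigma^2c^Ty\le\sigma^2/M$. By~(\ref{eq:eta}) and the choice of $D$, every entry of $\xi$ on the core is at most $1/(LM)$.

On an amplifier, (\ref{eq:triple}) gives $\xi_{a_i}+\eta\le2(\xi_{a_{i-1}}+\eta)$. Together with~(\ref{eq:core}), this yields
\begin{equation}\label{eq:amp}
\xi_{a_i}\le2^{i-D}F_a(y)+2^{D+1}\sigma\eta .
\end{equation}
The last term is at most $1/(LM)$ by~(\ref{eq:eta}).

\emph{Proof of (a).}
By these estimates, (\ref{eq:normal}) and~(\ref{eq:cost}), every entry of $x$ is at most $3/M$. Hence $\|x\|^2\le3/M$.

If $x$ is nonzero above some filler, it has at least $2^h\ge L$ nonzero entries by Lemma~\ref{Lem:filler}. Otherwise $\eta=0$ and $\xi\neq0$, so (\ref{eq:core}) and~(\ref{eq:amp}) force $y\ne0$. Then $\xi$ is positive on a whole input path, which has at least $2^D/\sigma\ge L$ columns.

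\emph{Proof of (c).}
Let $T$ be a set of at most $L$ columns of $H$. Each of them lies above a column of a filler or of $H_0$. Let $S$ be the set of outputs whose amplifiers are met in this way, so that $|S|\le L$. Each amplifier variable has three columns, and $\sum_i2^{i-D}<2$. Flatness and~(\ref{eq:cost}) give
$$
x(T)\le\frac{L}{LM}+6\sum_{a\in S}F_a(y)\le\frac{7\kappa}{M}.
$$
If $14\kappa<M$, this is less than $1/2$, and so $\tau(H)\ge L$.

Finally, let $T$ index the $L$ largest entries of $x$. These are at most $3/M$, and all other entries are at most $1/L$. Therefore
$$
\|x\|^2\le\frac3M\,x(T)+\frac1L\le\frac{21\kappa}{M^2}+\frac1L .
$$
\end{IEEEproof}

\end{document}
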